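# Compressing Sublinear Advice in Arbitrary Finite Task Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online algorithm with advice reads bits prepared by an oracle that has seen the entire input. In task systems with bounded switching costs, a small amount of advice can be replaced by randomization. The known results of this kind assume that the system can be reset in some way, and they fail when decisions are irreversible.

We determine what remains true without any such assumption. Our main result is a gap theorem for all finite task systems. If a system with $s$ states admits some competitive ratio with $o(n)$ advice bits, then it admits the same ratio, up to a factor $1+\varepsilon$, with $O(n^{1-\delta})$ bits, where $\delta=\Omega(s^{-4})$. In general, $\delta$ cannot exceed $O(1/s)$ and $\varepsilon$ cannot be zero. For systems in which only feasibility matters, we obtain a decidable trichotomy: the advice complexity is constant, or between $\Omega(\log n)$ and $O(n^{1-\delta})$, or linear. The middle range contains all rational powers of $n$ between these extremes and all positive integer powers of $\log n$, and it is undecidable whether logarithmic advice suffices.

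## 1 Introduction

An online algorithm must serve each request before it sees the next one, and its competitive ratio compares its cost with the offline optimum. Advice complexity measures how much information about the future is needed to reach a given ratio. The notion goes back to Dobrev et al. [11] and Emek et al. [12]. We use the tape model of Böckenhauer et al. [6] and Hromkovič et al. [15].

A basic question is what can be gained from $o(n)$ advice bits on $n$ requests. The general answers known so far compare advice with randomization.

- For metrical task systems [7], the learning algorithm of Blum and Burch [3] turns constant advice into randomization.
- Böckenhauer, Geulen, Komm, and Unger [4] use learning to treat non-metric task systems and slowly growing advice. They require bounded switching costs and an optimum that grows fast enough.
- Mikkelsen [17] independently proved that sublinear advice and randomization are equivalent for compact repeatable problems, which include finite metrical task systems.
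- For metrical task systems, Cosson and Massoulié [10] reduce the number of random bits to a constant.

Hence, up to a factor $1+\varepsilon$ in the ratio, a finite metrical task system needs either constant or linear advice.

These arguments depend on being able to start over, by switching to another expert or by playing a new, independent round. The task systems defined in [4] need not allow this, since they may forbid state changes and answers. Such systems model commitments, resources that can be used only once, and inputs promised to lie in a regular language. In them, even one bit of advice can be worth more than any amount of randomness. To our knowledge, no general restriction was known on the advice they need for a given competitive ratio.

We show that a gap below linear advice exists in *every* finite task system (Theorem 1). Any $\gamma$-competitive algorithm with $o(n)$ advice bits can be replaced by a $(1+\varepsilon)\gamma$-competitive algorithm with $O(n^{1-\delta})$ bits. The exponent depends only on the number of states, and $1/\delta$ is polynomial in that number. We assume nothing about switching costs or the growth of the optimum, and strict competitiveness is preserved. Thus an upper bound of $n/\log\log n$ automatically improves by a polynomial factor, and a lower bound of $n^{1-o(1)}$ automatically becomes linear.

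This is the right form for a general theorem. Every complexity $\Theta(n^\xi)$ with rational $\xi\in(0,1]$ occurs, even if randomization is allowed, and $O(k)$ states suffice for $\xi=1-1/k$ (Theorem 3). Exact optimality can need $\Theta(n/\log n)$ bits (Theorem 4). For feasibility problems, we obtain a decidable trichotomy (Theorem 2) and show that no computable gap lies directly above $\log n$ (Theorem 5). We do not classify the range below $\log n$ for systems with general costs.

The proof replaces learning by pumping. The oracle runs the given algorithm on a much longer, artificial instance, where its advice per request is negligible, and carries the solution back to the real instance. Two difficulties arise. The long instance must retain the *online* difficulty of the real one, and repeating parts of the input must not create cheaper solutions.

Several ingredients have precedents. Chang and Pettie [8] use pumping to prove gap theorems in distributed computing. Our decomposition of words follows the induction behind Simon's factorization forests [19], and Jecker's theorem [16] bounds its depth. Lemma 3 is a direct product argument in the spirit of [12, 17]. Feasibility with constant advice is the same as explorability of an automaton, studied by Hazard, Idir, and Kuperberg [14] following work of Bertrand et al. [2] on population control. The part of Theorem 2 that concerns constant advice is essentially due to these two papers.

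Section 2 introduces the notation. Section 3 presents the algorithm and proves the gap theorem. Section 4 applies it to feasibility problems, and Section 5 contains the lower bounds.

## 2 Preliminaries

In this section, we define the model and recall two facts about finite monoids. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. Hidden constants may depend on the system and on fixed parameters, but never on the input.

**Definition 1 (Finite Task System).** A *finite task system* $\mathcal T=(\mathcal R,\mathcal S,s_0,c)$ consists of a finite set $\mathcal R$ of requests, a set $\mathcal S$ of $s$ states, an initial state $s_0$, and a cost function $c\colon\mathcal S\times\mathcal R\times\mathcal S\to\mathbb R_{\ge0}\cup\{\infty\}$. A *run* on $w=r_1\cdots r_n$ is a sequence of states $q_0,\dots,q_n$. Its cost is $\sum_t c(q_{t-1},r_t,q_t)$, and it is *feasible* if this cost is finite. Let $M(w)(p,q)$ be the least cost of a run on $w$ from $p$ to $q$. The word $w$ is an *instance* if $\mathrm{opt}(w)=\min_q M(w)(s_0,q)$ is finite.

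A finite task system in the sense of [4] takes this form when the cost of a best answer is added to the transition cost. Conversely, our systems take their form when the last request is stored in the state. Let $c_{\min}$ and $c_{\max}$ be the smallest and largest positive finite values of $c$, or $1$ if there are none.

We have $M(uv)=M(u)\otimes M(v)$, where $\otimes$ is the min-plus product. Matrices are compared entrywise. We often use the following observation: if $0<\kappa\le1$ and $A_i\ge\kappa B_i$ for all $i$, then $\bigotimes_i A_i\ge\kappa\bigotimes_i B_i$, whatever the number of factors.

**Definition 2 (Online Algorithm with Advice).** A *strategy from $p$* is a map $\sigma\colon\mathcal R^*\to\mathcal S$ that sends the empty word to $p$. Its run on $w$ consists of its values on the prefixes of $w$. An *online algorithm with advice* starts in $s_0$ and chooses each state from the requests seen so far and the bits it has read from an infinite tape. It is *$\gamma$-competitive with advice complexity $b(n)$*, where $\gamma\ge1$, if there is a constant $\alpha\ge0$ with the following property. For every instance $w$ of length at most $n$, some tape makes the algorithm read at most $b(n)$ bits and pay at most $\gamma\,\mathrm{opt}(w)+\alpha$.

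For each $n$, such an algorithm yields $2^{b(n)}$ strategies such that, on every instance of length at most $n$, one of them meets the cost bound. As usual, running time is not restricted.

**Definition 3 (Type).** The *type* $\varphi(w)$ of a word is the pair of Boolean matrices that indicate the finite entries and the zero entries of $M(w)$.

The map $\varphi$ is a morphism into the monoid $\mathfrak M$ of all pairs of Boolean $s\times s$ matrices. An element $e$ is *idempotent* if $ee=e$. Write $\mu\le\mu'$ if $\mu\in\mathfrak M\mu'\mathfrak M$. The equivalence classes of this preorder are the *$\mathcal J$-classes*, and a class is *regular* if it contains an idempotent.

The first fact we need holds in every finite monoid (see, e.g., [18]).

**Fact 1.** If $\mu\mu'$ lies in the $\mathcal J$-class of $\mu'$, then $\mu'\in\mathfrak M\mu\mu'$. If it lies in the $\mathcal J$-class of $\mu$, then $\mu\in\mu\mu'\mathfrak M$.

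**Fact 2 (Jecker [16, Theorem 2]).** A chain of regular $\mathcal J$-classes in the monoid of Boolean $s\times s$ matrices has at most $(s^2+s+2)/2$ members.

Each step of a chain in $\mathfrak M$ is strict in at least one component. Hence a chain of regular classes of $\mathfrak M$ has at most $h-1$ members, where
$$h=s^2+s+2 .$$

## 3 Compressing Sublinear Advice

In this section, we prove the gap theorem. Fix $\lambda>1$ and $\eta\in(0,1)$. For $0<x<\infty$, let the *rounded value* $[x]$ be the least integer power of $\lambda$ that is at least $x$, and put $[0]=0$ and $[\infty]=\infty$. Matrices are rounded entrywise. Runs of length at most $n$ have only $O(\log(n+1))$ different rounded costs.

We first group words into polynomially many classes. Within a class, no strategy improves on a fixed one for more than a small fraction of the words.

**Lemma 1.** *For every $\ell\ge1$, the set $\mathcal R^\ell$ can be partitioned into $(\ell+1)^{O(1)}$ classes $Y$, each with a matrix $t_Y$, such that the following hold for all states $p,q$.*

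*(a) The matrix $[M(y)]$ is the same for all $y\in Y$.*

*(b) If $t_Y(p,q)<\infty$, then some strategy $\sigma_{Y,p,q}$ from $p$ ends in $q$ at cost at most $t_Y(p,q)$ on every $y\in Y$.*

*(c) For every strategy from $p$, there are at most $\eta|Y|$ words in $Y$ on which it ends in $q$ with rounded cost less than $t_Y(p,q)$.*

*Proof.* Let $V=O(\log(\ell+1))$ be the number of rounded values, including $\infty$. Split $\mathcal R^\ell$ into at most $V^{s^2}$ parts according to $[M(y)]$, and treat each part separately.

Let $X$ be the set of words in the part that have no class yet. Start with $Y=X$ and all entries of $t_Y$ equal to $\infty$. While some strategy violates (c) for some pair $(p,q)$, replace $Y$ by the set of words witnessing this violation, and lower $t_Y(p,q)$ to the largest rounded cost of that strategy on these words. This preserves (b).

There are at most $s^2V$ such steps, so the final class satisfies $|Y|\ge\eta^{s^2V}|X|$. Remove it from $X$ and repeat. After $O(\eta^{-s^2V}\ell)=(\ell+1)^{O(1)}$ repetitions, $X$ is empty. □

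Call a run from $p$ to $q$ on a word of $Y$ *lucky* if its rounded cost is less than $t_Y(p,q)$. If a run of cost $x$ is not lucky, then
$$t_Y(p,q)\le\lambda x. \tag{1}$$

Next, we find the parts of the input that will be pumped.

**Definition 4 (Block).** Let $\pi$ be a run on $w$. A *block* is a factor $xyz$ of $w$ such that $x,y,z$ are nonempty and have the same idempotent type, and $\pi$ is in the same state before and after $y$. We call $y$ the *core* and $x,z$ the *flanks*. Given a set of disjoint blocks, a position is *open* if it lies in no core, and $w^{(N)}$ is the word obtained by replacing each core $y$ by $y^N$.

The following lemma covers almost all of $w$ by cores whose repetition creates no significant shortcuts.

**Lemma 2.** *There is a number $D$, depending only on $s$, with the following property. For every word $w$ of length $n$ and every run $\pi$ on $w$, there are disjoint blocks such that*

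*(a) only $\tilde O(n^{1-1/h})$ positions are open, and*

*(b) $M(w^{(N)})\ge\lambda^{-D}M(w)$ for all sufficiently large $N$.*

*Proof.* The empty word needs no blocks. Otherwise, let $J$ be the $\mathcal J$-class of $\varphi(w)$, and let $\rho$ be the largest size of a chain of regular classes that are all at least $J$. Then $1\le\rho\le h-1$. We prove the lemma with the exponent $1-1/(\rho+1)$ in (a), assuming it for all classes strictly above $J$.

Repeatedly remove from $w$ the shortest nonempty prefix whose type lies in $J$, as long as there is one. This gives
$$w=v_1\cdots v_r\,u_{r+1},\qquad v_i=u_ia_i,\quad a_i\in\mathcal R .$$
Every nonempty $u_i$ has a type strictly above $J$, and every nonempty product of consecutive *pieces* $v_i$ has a type in $J$. For $1\le i<r$, *cut* $i$ is the boundary after $v_i$. Its *base color* is the pair $(\varphi(v_1\cdots v_i),\varphi(v_{i+1}))$.

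We claim that the factor between two cuts of base color $(\mu,\mu')$ has an idempotent type that depends only on $(\mu,\mu')$. Let $e$ and $e'$ be the types of two such factors. Then $\mu e=\mu e'=\mu$ and $e,e'\in\mu'\mathfrak M$. Fact 1 gives $e\in\mathfrak M\mu$, so $ee'=e$. In particular, $ee=e$. Fact 1 also gives $\mu'\in e\mathfrak M$, so $e'\in e\mathfrak M$ and $ee'=e'$. Thus $e=e'$, as claimed.

If $J$ is not regular, no base color repeats, and so $r\le|\mathfrak M|^2+1$. We take the blocks that the induction hypothesis provides in the words $u_i$, and both assertions follow. From now on, let $J$ be regular.

*Choice of the blocks.* The *color* of cut $i$ consists of its base color, the state of $\pi$ at the cut, and the matrix $[M(v_1\cdots v_i)]$. There are $K=\tilde O(1)$ colors. Put $L=n^{1-1/(\rho+1)}$. A cut $i$ is an *anchor* if the next cut $i^+$ of the same color exists and is at most $L$ positions away.

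Let $i$ be the first anchor, and let $j$ be the last anchor of the same color. Reserve the pieces between the cuts $i$ and $j^+$. If $i^+<j$, the three factors delimited by $i,i^+,j,j^+$ form a block, which we call an *outer block*. Otherwise, the reserved factor has length at most $2L$, and we leave it open. Continue in the same way with the anchors from $j^+$ onward.

Finally, apply the induction hypothesis to $u_{r+1}$ and to the words $u_i$ of all unreserved pieces.

*Proof of (a).* No color is used twice, so there are at most $K$ reserved factors. Together they contain at most $2KL$ open positions.

The unreserved pieces form at most $K+1$ groups of consecutive pieces, and no cut in the interior of a group is an anchor. Any $K+2$ consecutive pieces of a group enclose two cuts of the same color, so their total length exceeds $L$. There are therefore at most $(K+2)(n/L+K+1)=\tilde O(n/L)$ unreserved pieces.

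Since $J$ is regular, the exponent for each nonempty $u_i$ is at most $1-1/\rho$. By concavity, the number of open positions outside the reserved factors is
$$\tilde O\Big(\sum_i(|u_i|+1)^{1-1/\rho}\Big)=\tilde O\big((n/L)^{1/\rho}\,n^{1-1/\rho}\big)=\tilde O(L),$$
where the sum runs over the words to which we applied the induction hypothesis.

*Proof of (b).* Let $w'$ be obtained from $w$ by pumping only the outer cores. By induction, $M(w^{(N)})\ge\lambda^{-D'}M(w')$, where $D'$ is the largest constant for a class above $J$. It remains to compare $w'$ with $w$.

These two words have the same type, so we only need to consider a finite entry $M(w)(p,q)$ and a cheaper run on $w'$ from $p$ to $q$. For large $N$, this run has cost zero on $s$ consecutive copies in each pumped core. Hence some state $o$ occurs at two copy boundaries with no cost in between. If $e$ is the type of the core, it follows that every word of type $e$ has a run of cost zero from $o$ to $o$. Mark one of these two visits, and label the core with $o$ and the base color of its ends.

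Take the first outer core and the last outer core with the same label. If they are different, restore all cores strictly between them to a single copy. The factor between the two marked visits still has type $e$, so we can replace that part of the run by one of cost zero. Continue with the next outer core after these two. The cost never increases, and no label is used twice. In the end, at most $2s|\mathfrak M|^2$ cores are still pumped.

We restore these from left to right. Let $y$ be the leftmost one and $v$ the prefix before it. The two ends of $y$ have the same color, so
$$M(vy)\ge\lambda^{-1}M(v)\quad\text{and}\quad M(v)\ge\lambda^{-1}M(vy).$$
By induction on $j$, the first inequality gives $M(vy^j)\ge\lambda^{-j}M(v)$. Deleting cycles shortens any run on $y^N$ to a run on some $y^j$ with $0\le j<s$, with the same endpoints and no greater cost. Consequently,
$$M(vy^N)\ge\lambda^{-(s-1)}M(v)\ge\lambda^{-s}M(vy).$$
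Each restoration thus loses a factor of at most $\lambda^s$, and (b) holds with the constant $D'+2s^2|\mathfrak M|^2$. There are at most $|\mathfrak M|$ classes, so the final constant depends only on $s$. □

We can now describe the advice. Let $w$ be an instance with disjoint blocks, whose cores $y_1,\dots,y_m$ belong to the classes $Y_1,\dots,Y_m$ of Lemma 1. A *plan* prescribes a state for every time that is not in the interior of a core, starting with $s_0$. Let $p_i$ and $q_i$ be the states prescribed before and after $y_i$. The *price* of the plan is the cost of its steps at the open positions plus $\sum_i t_{Y_i}(p_i,q_i)$.

**Algorithm 1** (Follow the Plan (FP))

```
1: whenever a request arrives and no instruction is in progress do
2:     read one advice bit
3:     if it is 0 then
4:         read a state q and serve the request by moving to q
5:     else
6:         read a length l, a class Y of words of length l, and a state q
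7:         serve this request and the next l-1 requests with sigma_{Y,p,q},
           where p is the current state
```

By Lemma 1(b), FP can follow any plan of finite price, and it pays at most that price. Flanks are open, so a plan with $k$ open positions has at most $k$ cores. With self-delimiting encodings, it takes $O(k\log(n+1))$ advice bits.

To find a good plan, the oracle uses the given algorithm on a pumped instance.

**Lemma 3.** *Let $\theta\in(0,1)$ and $\eta=4^{-1/\theta}/s$. Suppose that some algorithm is $\gamma$-competitive with additive constant $\alpha$ and advice complexity $b$, where $\liminf b(n)/n=0$. Let $w$ be a nonempty instance with blocks as above. For infinitely many $N$, there are*

- *an instance $w^*$, obtained by replacing each $y_i$ by $N$ words from $Y_i$, called its samples, and*
- *a run $\pi^*$ on $w^*$ from $s_0$ of cost at most $\gamma\,\mathrm{opt}(w^*)+\alpha$,*

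*such that, for each $i$, the run $\pi^*$ is lucky on fewer than $\theta N$ samples of $y_i$.*

*Proof.* Choose a large $n'$ with $b(n')\le n'/(4|w|)$, and put $N=\lfloor n'/|w|\rfloor$. Then $b(n')\le N/2$. Draw all samples independently and uniformly. By Lemma 1(a), $w^*$ has the same type as $w$, so it is an instance. Its length is at most $n'$.

Fix one of the $2^{b(n')}$ strategies of the algorithm. Given the past, its behavior on the next sample is a strategy from its current state. By Lemma 1(c), it is lucky on that sample with probability at most $s\eta$. Hence it is lucky on at least $\theta N$ samples of a given core with probability at most
$$2^N(s\eta)^{\theta N}=2^{-N}.$$
For large $N$, we have $m\,2^{N/2}2^{-N}<1$. So there is an outcome $w^*$ for which this happens for no strategy and no core. Let $\pi^*$ be the run of a strategy that meets the competitive bound on $w^*$. □

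We now combine the three lemmas.

**Theorem 1.** *Let $\mathcal T$ be a finite task system with $s$ states, and let*
$$\delta=\frac1{5(s^2+s+2)^2}.$$
*Suppose that some algorithm for $\mathcal T$ is $\gamma$-competitive with additive constant $\alpha$ and advice complexity $b$, where $\liminf b(n)/n=0$. Then, for every $\varepsilon>0$, there is an online algorithm with advice complexity $O(n^{1-\delta})$ whose cost on every instance $w$ is at most*
$$(1+\varepsilon)\big(\gamma\,\mathrm{opt}(w)+\alpha\big).$$

*Proof.* Choose $\lambda>1$ and $\theta\in(0,1)$ such that
$$\lambda^{D+1}\le1+\varepsilon\quad\text{and}\quad \frac{\lambda^2}{1-\theta}\le1+\frac\varepsilon2 ,$$
and choose $\eta$ as in Lemma 3. We use FP with these parameters. Let $w$ be an instance of length $n$, and let $\pi$ be an optimal run. We may assume that $n$ is large, since otherwise the oracle can write down $\pi$.

In both cases below, we apply Lemma 3 and turn $\pi^*$ into a plan as follows. Outside the blocks, the plan copies $\pi^*$. For a block $x_iy_iz_i$, select the sample on which $\pi^*$ is cheapest among those on which it is not lucky. Let $p_i$ and $q_i$ be the states of $\pi^*$ before and after that sample. The plan crosses $y_i$ from $p_i$ to $q_i$.

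The word $x_i$ followed by any number of samples has the same type as $x_i$. So there is a feasible run on $x_i$ from the state in which $\pi^*$ enters the block to $p_i$. Likewise, there is a feasible run on $z_i$ from $q_i$ to the state in which $\pi^*$ leaves the block. The plan uses these runs. If $\pi^*$ has cost zero on the pumped block, they can be chosen with cost zero, and $t_{Y_i}(p_i,q_i)=0$ by (1).

*Case 1: $\mathrm{opt}(w)\ge n^{1-1/(2h)}$.* Apply Lemma 2 to $w$ and $\pi$. This leaves $k=\tilde O(n^{1-1/h})$ positions open.

On each core, $\pi$ returns to the state in which it started. By Lemma 1(a), each sample of that core has a run from this state to itself that costs at most $\lambda$ times as much. Therefore $\mathrm{opt}(w^*)\le\lambda N\,\mathrm{opt}(w)$.

Each selected sample is the cheapest of at least $(1-\theta)N$ samples. By (1), for large $N$, the price of the plan is at most
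$$\frac{\lambda\big(\gamma\lambda N\,\mathrm{opt}(w)+\alpha\big)}{(1-\theta)N}+kc_{\max}
\;\le\;\Big(1+\frac\varepsilon2\Big)\gamma\,\mathrm{opt}(w)+1+kc_{\max}.$$
Since $k=o(n^{1-1/(2h)})$, this is at most $(1+\varepsilon)\gamma\,\mathrm{opt}(w)$ for large $n$.

*Case 2: $\mathrm{opt}(w)<n^{1-1/(2h)}$.* Here the cost of the flanks is no longer negligible. Divide $w$ into *windows* of length $\ell=\lceil n^{1/(4h)}\rceil$, where the last window may be shorter. Apply Lemma 2 separately to each window on which $\pi$ has cost zero, and choose no blocks in the other windows.

The loops of $\pi$ on the cores now have cost zero, and every sample has such a loop at the same state. Hence $\mathrm{opt}(w^*)\le\mathrm{opt}(w)$, and $\pi^*$ costs at most $\gamma\,\mathrm{opt}(w)+\alpha$. Take $N$ large enough for Lemma 2(b) to hold in all windows. The image $v^*$ in $w^*$ of any window $v$ then satisfies
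$$M(v^*)\ge\lambda^{-1}M(v^{(N)})\ge\lambda^{-D-1}M(v). \tag{2}$$

Call a window *paid* if $\pi$ has positive cost on it or $\pi^*$ has positive cost on its image. In the unpaid windows, we use the plan described above, which has price zero there.

In a paid window, we discard the blocks and prescribe a cheapest run between the states of $\pi^*$ at the two ends. By (2), this costs at most $\lambda^{D+1}$ times what $\pi^*$ pays on the image. The total price is thus at most $(1+\varepsilon)(\gamma\,\mathrm{opt}(w)+\alpha)$.

There are at most $((1+\gamma)\mathrm{opt}(w)+\alpha)/c_{\min}$ paid windows. The number of open positions is therefore
$$O\big(n^{1-1/(2h)}\ell\big)+\Big(\frac n\ell+1\Big)\,\tilde O\big(\ell^{1-1/h}\big)=\tilde O\big(n^{1-1/(4h^2)}\big).$$

In both cases, FP reads $\tilde O(n^{1-1/(4h^2)})=O(n^{1-\delta})$ bits. □

The algorithm FP depends only on $\mathcal T$ and $\varepsilon$, so it competes with all sublinear-advice algorithms at once. In contrapositive form, the theorem amplifies lower bounds.

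**Corollary 1.** *If a finite task system has no $\gamma'$-competitive algorithm with $O(n^{1-\delta})$ advice bits, then every ratio $\gamma<\gamma'$ requires $\Omega(n)$ bits.*

## 4 An Application to Feasibility Problems

In this section, we consider *feasibility systems*, in which every cost is $0$ or $\infty$. All competitive ratios then impose the same requirement, namely that the run be feasible.

Let $B(n)$ be the logarithm of the least number of strategies such that every instance of length at most $n$ is served feasibly by one of them. Every algorithm needs $B(n)$ bits, and $B(n)+O(\log n)$ bits suffice.

**Theorem 2.** *Every feasibility system satisfies exactly one of the following.*

1. *A constant number of advice bits suffices.*
2. *$B(n)=\Omega(\log n)$ and $B(n)=O(n^{1-\delta})$.*
3. *$B(n)=\Theta(n)$.*

*It is decidable which case holds.*

*Proof.* Clearly $B(n)=O(n)$. By Theorem 1, either $B(n)=\Omega(n)$ or $B(n)=O(n^{1-\delta})$.

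For the lower gap, consider the token game of [2, 14]. A player starts with $m$ tokens on $s_0$. In each step, an adversary extends the current instance by one request, and the player moves each token feasibly or discards it. The adversary wins if no token is left.

A position consists of the multiset of token states and the set of feasibly reachable states, so there are at most $2^s(m+1)^s$ positions. If the player wins for some $m$, Case 1 holds. Otherwise, for every $m$, the adversary wins within $2^s(m+1)^s$ steps. This gives $2^s(2^{B(n)}+1)^s>n$, and hence $B(n)=\Omega(\log n)$.

Whether the player wins for some $m$ is the explorability problem for the automaton of feasible steps, with all states accepting. This problem is decidable [14].

To decide Case 3, we use an online analogue of the stabilization operation for distance automata [21]. In a feasibility system, a type is just a relation on $\mathcal S$. Let $e$ be an idempotent type of a nonempty word. Call $(p',q)$ *safe* for $e$ if some strategy from $p'$ is feasible on every nonempty word of type $e$ and ends on it in a state $q'$ with $(q',q)\in e$.

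Safety is decided by a finite game that records the current state and the type read so far. When the adversary wins this game, it wins within a bounded number of steps. So there is a finite nonempty set $Z_e$ of nonempty words of type $e$ such that, for each unsafe pair, every strategy fails on some word of $Z_e$. Put
$$e^\sharp=\{(p,q): (p,p')\in e \text{ and } (p',q)\text{ is safe for } e, \text{ for some }p'\}.$$

A *scheme* is a finite sequence whose items are requests $r$ or such idempotents $e$. Its *offline type* is the product of the relations $\varphi(r)$ and $e$ along the sequence. Its *online type* is the same product with $e^\sharp$ in place of $e$. The scheme is *hard* if $s_0$ has a successor in the offline type but none in the online type. The pairs of types of all schemes form a computable finite monoid, so we can decide whether a hard scheme exists. We claim that this is equivalent to Case 3.

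Suppose there is no hard scheme. Apply Lemma 2 to an instance and replace each block by its type. The online type of the resulting scheme gives a path from $s_0$ that crosses each block $xyz$ by some pair $(p,q)\in e^\sharp$. Let $p'$ witness this. We serve $x$ by a run from $p$ to $p'$, then $y$ by the safe strategy, and then $z$ by a run to $q$. This takes $O(\log n)$ bits per open position, so $B(n)=o(n)$.

Conversely, take a hard scheme and replace each item $e$ by $N+2$ independent uniform words from $Z_e$. The result is an instance of length $O(N)$. Every feasible run crosses some item $e$ by a pair $(p,q)\notin e^\sharp$.

Fix a strategy, such an item, and such a pair. For this crossing to occur, each of the $N$ middle words must start in a state $p'$ with $(p,p')\in e$ and be served feasibly up to a state $q'$ with $(q',q)\in e$. Since $(p',q)$ is unsafe, this has probability at most $1-1/|Z_e|$ given the past. A union bound over items and pairs shows that the strategy is feasible with probability $2^{-\Omega(N)}$. Hence $B(n)=\Omega(n)$. □

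The lower bound in Case 2 is attained. Consider a waiting state that can be left only once, and an end marker that can be served only in the step directly after leaving it. Each strategy fits at most one position of the marker, so $B(n)=\Theta(\log n)$.

## 5 Lower Bounds in the Sublinear Range

In this section, we show that the losses in Theorem 1 are necessary, and we explore the range between the two gaps.

### 5.1 Polynomial Advice

We combine string guessing [5] with nested counting. The first of the two constructions below follows Simon's automata that need $\Theta(n^{1/k})$ nondeterministic steps [20].

**Theorem 3.** *For every rational $\xi\in(0,1]$, there is a feasibility system with $B(n)=\Theta(n^\xi)$. For $\xi=1-1/k$ with $k\ge2$, it has $O(k)$ states. The lower bound also holds for randomized algorithms with advice that are feasible with probability at least $1/2$.*

*Proof.* Consider a nondeterministic automaton that accepts every word and has some *marked* transitions. Let $f(u)$ be the least number of marked transitions in an accepting run on $u$. We say that the automaton has *exponent* $\xi$ if

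(i) for every $n$, some word $u$ of length $\Theta(n)$ has $f(u)=\Omega(n^\xi)$, and

(ii) an online algorithm with $O(|u|^\xi+1)$ advice bits finds, on every word $u$, an accepting run with $O(|u|^\xi)$ marked transitions.

Such an automaton yields a feasibility system as follows. Add an end marker that can be served only in an accepting state, and attach a bit to every request. Whenever the algorithm takes a marked transition, it must store a guess for the bit of the next request. After a wrong guess, that request is infeasible. The number of states grows by a constant factor.

By (ii), $O(n^\xi)$ advice bits suffice. On a word $u$ followed by the end marker, with uniformly random bits, any strategy is feasible with probability at most $2^{-f(u)}$. With (i), this gives the lower bound, and averaging extends it to randomized algorithms.

A single state with a marked loop has exponent $1$. Given an automaton of exponent $\xi$, introduce a new letter $\#$ and view an input of length $n$ as $u_1\#\cdots\#u_r$. Each of the following constructions adds three states.

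*From $\xi$ to $\xi/(1+\xi)$.* A run either marks exactly the letters $\#$, or simulates the old automaton on one word $u_i$ of its choice. The new function is
$$\min\{r-1,\ \min_i f(u_i)\}.$$
Put $L=n^{1/(1+\xi)}$. For (i), use $\lceil L^\xi\rceil+1$ copies of a hard word of length $\Theta(L)$. For (ii), take the first option if $r\le L^\xi$. Otherwise, some $u_i$ has length at most $L$, and the oracle names it with $O(\log n)$ bits.

*From $\xi<1$ to $1/(2-\xi)$.* A run either marks exactly the letters of one word $u_i$, or simulates the old automaton on all of them. The new function is
$$\min\Big\{\min_i|u_i|,\ \sum_i f(u_i)\Big\}.$$
Put $L=n^{1/(2-\xi)}$, so that $nL^{\xi-1}=L$. For (i), use $\lceil n/L\rceil$ copies of a hard word of length $\Theta(L)$. For (ii), take the first option if some $|u_i|\le L$. Otherwise, the second option needs $O(\sum_i|u_i|^\xi)=O(nL^{\xi-1})=O(L)$ marks and advice bits.

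A fraction $a/b\le1/2$ arises from $a/(b-a)$ by the first construction. A fraction $a/b\in(1/2,1)$ arises from $(2a-b)/a$ by the second. Induction on the denominator gives all rational exponents, and $1-1/k$ takes $k-1$ steps. □

Thus the best value of $\delta$ in Theorem 1 lies between $\Omega(s^{-4})$ and $O(s^{-1})$, and randomization cannot replace the remaining advice.

### 5.2 Exact Optimality

The next theorem shows that Theorem 1 fails for $\varepsilon=0$. It uses the standard technique of checking linear constraints by cost differences (see, e.g., [1]).

**Theorem 4.** *There is a finite task system in which computing an optimal solution has advice complexity $\Theta(n/\log n)$.*

*Proof.* Each request is a letter with an attached bit. A deterministic component of the state allows only prefixes of words
$$a^{x_1}b^{y_1}\#\cdots a^{x_k}b^{y_k}\#\dashv\qquad\text{with }x_1=1 .$$
We call $a^{x_i}b^{y_i}\#$ round $i$.

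In its first step, a run becomes a *main run* or a *side run*. A main run pays $2$ per request and must guess the bit following each $a$. A side run guesses no bits and pays $2$ per request plus an initial $1$. It may also choose an index $i$ and one of the linear forms
$$2x_i-x_{i+1},\qquad x_{i+1}-2x_i,\qquad y_{i+1}-2y_i-x_i .$$
During rounds $i$ and $i+1$, it then adds to the cost of each request the corresponding coefficient of this form. It can serve $\dashv$ only after it has evaluated a form completely. All costs are nonnegative.

If a side run is optimal, $O(\log n)$ bits describe it. Otherwise, every side run costs more than $2n$, so all forms on completed rounds are nonnegative. The $k$ completed rounds then satisfy $x_i=2^{i-1}$ and $y_i\ge(i-1)2^{i-2}$. By the first form, an unfinished round contains at most $2^k$ letters $a$. A main run therefore needs $O(2^k)=O(n/\log n)$ bits.

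For the lower bound, take $k\ge2$ rounds with $y_1=0$ and all forms equal to zero, followed by $\dashv$. The length is $n=\Theta(k2^k)$, and every feasible side run costs $2n+1$. An optimal algorithm must take a main run and guess $2^k-1$ arbitrary bits correctly. □

### 5.3 Slightly More Than Logarithmic Advice

One might expect a third gap, between logarithmic and polynomial advice. We show that there is none.

Call $F\colon\Sigma^*\to\mathbb Q_{\ge0}$ *recognizable* if $F(a_1\cdots a_\ell)=x^{\mathsf T}A_{a_1}\cdots A_{a_\ell}\,y$ for nonnegative rational vectors $x,y$ and matrices $A_a$. Ratios of such functions were studied by Chistikov et al. [9], who showed that their boundedness is undecidable. The next lemma turns the growth of a ratio into advice complexity. It uses a variant of a probabilistic automaton of Gimbert and Oualhadj [13].

**Lemma 4.** *Let $F$ and $G\ge1$ be recognizable, and let $H(\ell)=1+\max_{|u|\le\ell}F(u)/G(u)$. There is a feasibility system with $B(n)=O(H(\log n)\log n)$. If $H$ is unbounded, this system also satisfies $B(n)=\Omega(H(\kappa\log n)\log n)$ for some $\kappa>0$.*

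*Proof.* For a large integer $C$, the functions $f(u)=F(u)/C^{|u|+2}$ and $g(u)=G(u)/C^{|u|+2}$ are at most $2^{-|u|-2}$ and are acceptance probabilities of rational probabilistic automata.

We build a probabilistic automaton $\mathcal P$ that reads rounds of the form $u_1\#\cdots\#u_r\dashv$. Until it has won or died, it flips a fair coin at the start of each round.

- On heads, it runs the automaton for $f$ on every $u_i$. If none is accepted, it *wins* at the end of the round and survives forever.
- On tails, it runs the automaton for $g$ on every $u_i$. If none is accepted, it *dies* at the end of the round.

Let $P_n$ be the least probability of not dying, taken over all words of length at most $n$.

We first bound $P_n$ from below. If every complete round has $\prod_i(1-g(u_i))\le1/n$, then $\mathcal P$ survives with probability at least $1/2$. Otherwise, consider the first round that violates this inequality. It has $\sum_i g(u_i)\le\ln n$. Words longer than $\log n$ have $f(u_i)\le1/n$, so
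$$\sum_i f(u_i)\le H(\log n)\ln n+1 .$$
With probability at least $1/2$, the automaton is alive when this round starts. If it has not yet won, it then wins with probability at least $\frac12\exp(-2\sum_i f(u_i))$. Hence $\log(1/P_n)=O(H(\log n)\log n)$.

Now let $H$ be unbounded. Choose $\kappa>0$ so small that $g(u)\ge n^{-1/4}$ whenever $|u|\le\kappa\log n$ and $n$ is large. Among these words, take one that maximizes $H'=f(u)/g(u)$. Then $H'=H(\kappa\log n)-1\le n^{1/4}$. Form a round from $r=\lfloor(\ln n)/(8g(u))\rfloor$ copies of $u$. For large $n$,
$$(1-g(u))^r\ge n^{-1/4}\quad\text{and}\quad(1-f(u))^r\le n^{-H'/16}.$$
Repeating this round $\lfloor n^{2/3}\rfloor$ times gives a word of length less than $n$. To survive on it, $\mathcal P$ must either win in some round or remain undecided in all of them. Therefore
$$P_{n-1}\le n^{1-H'/16}+\exp(-n^{1/3}),$$
and $\log(1/P_{n-1})=\Omega(H'\log n)$.

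It remains to simulate $\mathcal P$ by a feasibility system. For some integer $Q$, each step of $\mathcal P$ is determined by its state, the letter, and a uniform element of $\mathbb Z_Q$. The system stores a state of $\mathcal P$ and a number $\hat\beta\in\mathbb Z_Q$, which the algorithm chooses afresh in each step. The first request serves only to choose the first number. Each later request is a pair $(a,\beta)$ with $\beta\in\mathbb Z_Q$. It performs the step of $\mathcal P$ on $a$ with the element $\beta+\hat\beta$, where $\hat\beta$ is the previously stored number, and it is infeasible if $\mathcal P$ dies.

Since $P_n>0$, every request sequence is an instance. If the numbers $\beta$ are uniformly random, no strategy is feasible with higher probability than $\mathcal P$ survives. So $B(n)\ge\log(1/P_{n-1})$.

Conversely, a uniformly random sequence of numbers $\hat\beta$ serves any given instance of length at most $n$ with probability at least $P_n$. There are $2^{O(n)}$ such instances, so some $O(n/P_n)$ sequences cover them all. Thus $B(n)\le\log(1/P_n)+O(\log n)$. □

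**Theorem 5.** *There are feasibility systems with*

*(a) $B(n)=\Theta(\log^k n)$, for any given integer $k\ge2$,*

*(b) $B(n)=2^{\Theta(\sqrt{\log n})}$, and*

*(c) $B(n)=\omega(\log n)$ and $B(n)=O(\psi(n)\log n)$, for any given computable, nondecreasing, unbounded function $\psi\colon\mathbb N\to\mathbb N$.*

*Moreover, it is undecidable whether a feasibility system satisfies $B(n)=O(\log n)$.*

*Proof.* We apply Lemma 4. For (a), take $F(u)=|u|^{k-1}$ and $G=1$.

For (b), write $u=a^{x_1}b\cdots ba^{x_k}$, and take $F(u)=2^k$ and $G(u)=1+\sum_i2^{k-x_i}$. The ratio is at most $2^{\min\{k,x_1,\dots,x_k\}}\le2^{\sqrt{|u|}}$. It equals $2^k/(k+1)$ when all $x_i=k$.

For (c), fix a deterministic counter machine with one input. A *transcript* is a sequence of configurations, each written as an instruction label followed by the counter values in unary. It must start with an initial configuration, end with the halting instruction, and follow the control flow given by the written zero tests. Lists of transcripts form a regular language.

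We subject a list to two kinds of *tests*. Each counter must be updated correctly in each step, and the inputs of consecutive transcripts must increase by one. For a test, let $d$ be the written value minus the required value. Let $F(u)$ be the number of transcripts in the list $u$, and let
$$G(u)=\prod_{\text{tests}}\frac{2^d+2^{-d}}2 .$$
On words that are not lists, put $F=0$ and $G=1$.

Both functions are recognizable. For $G$, a weighted automaton chooses a sign for each test, with weight $1/2$, and multiplies by $2$ or $1/2$ for each relevant unary digit and for the prescribed increment or decrement. Only boundedly many tests are in progress at any time.

Let $\nu(\ell)$ be the number of inputs whose correct halting transcript has length at most $\ell$. Suppose a list $u$ of length at most $\ell$ fails $E$ tests. Then $G(u)\ge(5/4)^E$. Apart from at most $E$ transcripts, the list consists of at most $E+1$ stretches of correct transcripts with consecutive inputs. Hence $F(u)\le E+(E+1)\nu(\ell)$, and so $H(\ell)=O(\nu(\ell)+1)$. If the machine halts on all inputs, correct lists show that $H$ is unbounded.

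Now take a machine that halts on every input $x$, but only after at least $\min\{t:\psi(t)\ge x\}$ steps. Then $\nu(\ell)\le\psi(\ell)+1$, and (c) follows.

Finally, take a machine that ignores its input and simulates a given Turing machine on the empty tape. If that machine does not halt, $H$ is bounded and $B(n)=O(\log n)$. If it halts, $H$ is unbounded and $B(n)=\omega(\log n)$. The construction of the system is effective, which proves the last assertion. □
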